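# On the Solvability of 3-pair and Cyclic 2-pair Unicast Networks — Two Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Letaief, Fan and Feng proved that an acyclic 2-pair unicast network with unit rates and unit capacities is solvable if and only if it contains one of four small networks. For such networks, scalar linear coding suffices and four link sets decide solvability. In this paper, we mark two limits of these results. First, we construct an acyclic 3-pair network that has a vector linear solution in every dimension $d\ge2$ over every field, but no scalar linear solution over any commutative ring. Three is thus the least number of unit-rate pairs for which scalar linear coding fails in acyclic networks. Second, we construct solvable 2-pair networks with cycles in which every zero-error unit-rate solution, linear or not, needs an alphabet of size exponential in the number of links. With cycles, exact solvability is characterized neither by a finite family of subnetworks nor by the four link sets.

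## I. INTRODUCTION

A basic problem of network information theory is to determine which codes are needed to meet a given set of demands. Ahlswede *et al.* [1] showed that coding attains the minimum cut bound of a multicast network, and Li *et al.* [2] showed that scalar linear codes are enough for this purpose. For general demands, Médard *et al.* [3] presented a network with a vector linear solution but no scalar linear one. Dougherty *et al.* [4] later found a solvable network with no linear solution at all.

The acyclic 2-pair problem with unit rates and unit capacities is one of the few non-multicast problems that have been completely settled. Cai, Letaief, Fan and Feng [5] proved that its solvability is decided by four link sets $\mathcal A_{i,j}$, and that the solvable networks are those containing one of four fixed networks. Each of the four has a scalar linear solution over every ring. Other characterizations are due to Wang and Shroff [6] and to Shenvi and Dey [7]. In [5], the four networks are called a *minimum available family*, and the corresponding family for three pairs is posed as an open problem.

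Much less is known for three unit-rate pairs. The Fano network [8] has three pairs and is scalar linearly solvable only in characteristic two. Cai and Han [9] proved that, for 3-pair networks with common bottleneck links, solvability still implies scalar linear solvability, over a field of size 2 or 3. Connectivity conditions were studied in [10], and precoding over a scalar linear interior in [11]. The networks of [3] and [12] have no scalar linear solution, but they have many demands, and the standard conversion into a $k$-pair network [13] adds a pair for each repeated demand. The two-unicast example of Kamath *et al.* [14] concerns the rate pair $(1,3/2)$. To our knowledge, it has remained open whether scalar linear coding suffices for three unit-rate pairs.

For networks with cycles, causal codes were defined in [1] and [15], and two sessions were treated in [6] by coding over strings of symbols. Harvey *et al.* [16] showed that a code which violates causality can be repaired in some networks and not in others.

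In this paper, we show that both hypotheses of [5], two pairs and no cycles, are essential. Rates and capacities are one throughout, and solutions have zero error.

1) There is a solvable acyclic 3-pair network with no scalar linear solution over any commutative ring. We determine exactly the dimensions, finite rings and alphabet sizes for which it has a linear solution (Theorem 4.2).

2) For every $L\ge1$, there is a solvable 2-pair network with $12L+3$ links, cycles allowed, in which every solution has alphabet size at least $2^L$. Hence no finite available family exists for 2-pair networks with cycles. There are also two such networks with identical sets $\mathcal A_{i,j}$, only one of which is solvable (Theorems 4.6 and 4.8, Corollary 4.7).

Our first construction rests on the classical fact that the theorem of Pappus depends on commutativity. Matrix representations of the non-Pappus matroid appear in [17] and [18], and El Rouayheb *et al.* [12] used this matroid to separate vector from scalar coding. The general reductions from matroids to networks [8], [12] spend sinks on enforcing the independent sets. With only three sinks this is not possible, so we choose a network whose topology excludes all degenerate configurations. Our second construction makes two flows traverse a chain of coding stages in opposite orders, so that each stage forces a further subdivision of one message.

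Section II fixes the model. Section III presents the networks and their structural properties, and Section IV analyzes their solvability. Section V concludes the paper.

## II. PRELIMINARIES

### A. $k$-pair Networks and Network Codes

A *$k$-pair network* is a finite directed graph with unit-capacity links, sources $s_1,\dots,s_k$ and sinks $t_1,\dots,t_k$. As in [5], the source $s_i$ has no in-link and one out-link $S(i)$, and the sink $t_i$ has no out-link and one in-link $T(i)$. Since cycles will occur, we use causal codes as in [1] and [15].

*Definition 2.1:* In a *code of size* $q\ge2$, each $s_i$ holds a message $X_i$ from an alphabet of size $q$. The code is a finite sequence of transmissions, indexed by time. Each transmission has a fixed link and a fixed alphabet of size at least 2. Its symbol is a function of the symbols received earlier by the tail of the link, or of $X_i$ if the tail is $s_i$. On each link, the product of the alphabet sizes of the transmissions is at most $q$. The code is a *solution* if each $t_i$ recovers $X_i$ for all values of the messages. A network is *solvable* if it has a solution of some size.

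*Remark 2.2:* Let $W$ be a set of nodes. By induction on time, a symbol sent by a node of $W$ is a function of the messages of the sources in $W$ and of the symbols that entered $W$ earlier. The same holds for the output of a sink in $W$.

In an acyclic network, the transmissions on each link can be merged into one, which gives the usual model with one function per link. Such a code is *linear* over an $R$-module $G$ if the messages and symbols lie in $G$ and all encoding and decoding functions are linear combinations with coefficients in $R$. It is *scalar linear over* $R$ if $G=R$. It is *$d$-dimensional vector linear* over a field $F$ if $G=F^d$ and $R=M_d(F)$. All rings have an identity $1\ne0$.

### B. Available Families and $\mathcal A$-Sets

Following [5], a network $\mathcal N$ *contains* $\mathcal N_0$ if the links of $\mathcal N_0$ can be mapped to link-disjoint paths of $\mathcal N$ so that consecutive links go to consecutive paths and each source and sink is respected. Relaying along these paths turns a solution of $\mathcal N_0$ into a solution of $\mathcal N$ of the same size, and it preserves linearity. An *available family* for a class of networks is a set of solvable networks in the class such that every solvable network in the class contains one of them.

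If $s_i$ reaches $t_j$, then the minimum $s_i$-$t_j$ cut capacity is one. The union $\mathcal A_{i,j}$ of the minimum cuts is therefore the set of links lying on every $s_i$-$t_j$ path.

*Theorem 2.3 ([5, Theorems 4.3 and 4.8]):* The acyclic 2-pair networks have an available family of four networks, each solved by additions and subtractions. If each source reaches each sink, an acyclic 2-pair network is solvable if and only if

$$(\mathcal A_{1,2}\cup\mathcal A_{2,1})\cap(\mathcal A_{1,1}\cap\mathcal A_{2,2})=\emptyset. \tag{1}$$

## III. NETWORK CONSTRUCTION AND STRUCTURE

### A. The Acyclic 3-pair Network

*Definition 3.1:* Take twelve node-disjoint links $S(1),S(2),S(3)$, $e_1,\dots,e_6$, $T(1),T(2),T(3)$. Whenever $e'$ is listed below as an input of $e$, add a link from $head(e')$ to $tail(e)$. Call the resulting network $\mathcal P$.

| Link | Inputs |
|---|---|
| $e_2$ | $S(1),\ S(2),\ S(3)$ |
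| $e_1$ | $e_2,\ S(1)$ |
| $e_3$ | $e_2,\ S(2)$ |
| $e_4$ | $e_3,\ S(3)$ |
| $e_5$ | $e_1,\ e_3$ |
| $e_6$ | $e_2,\ e_4$ |
| $T(1)$ | $e_4,\ e_5$ |
| $T(2)$ | $e_5,\ e_6$ |
| $T(3)$ | $e_6,\ e_1$ |

The rows are in topological order, so $\mathcal P$ is acyclic. We write $x,y,z$ for $X_1,X_2,X_3$, and $p_i$ for the symbol on $e_i$.

In a scalar linear solution over a field $F$, each symbol is a linear form in the messages. It can be viewed as a vector in a 3-dimensional space with basis $x,y,z$. With $\langle\cdot\rangle$ denoting linear span, the table gives

$$\begin{gathered}
p_1\in\langle p_2,x\rangle,\qquad p_3\in\langle p_2,y\rangle,\qquad p_4\in\langle p_3,z\rangle,\\
p_5\in\langle p_1,p_3\rangle,\qquad p_6\in\langle p_2,p_4\rangle,\\
x\in\langle p_4,p_5\rangle,\qquad y\in\langle p_5,p_6\rangle,\qquad z\in\langle p_6,p_1\rangle .
\end{gathered}\tag{2}$$

In projective terms, $p_1,\dots,p_6$ form a hexagon whose vertices alternate between two lines and whose opposite sides meet in $x,y,z$. For a nondegenerate hexagon, the theorem of Pappus makes $x,y,z$ collinear. A code may, however, use coinciding points, coinciding lines or zero vectors. The next lemma covers all these possibilities.

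*Lemma 3.2:* Let $F$ be any field. If $x,y,z,p_1,\dots,p_6\in F^3$ satisfy (2), then $x,y,z$ are linearly dependent.

*Proof:* Suppose that $x,y,z$ are independent. By (2), the space $\langle p_2,p_4,p_5\rangle$ contains successively $x,p_6,y,p_1,z$. Likewise, $\langle p_1,p_3,p_6\rangle$ contains successively $p_5,y,z,p_4,x$. Hence both triples are bases.

It follows that $O=\langle p_1,p_3\rangle$ and $E=\langle p_2,p_4\rangle$ have dimension two, with $p_5\in O\setminus E$ and $p_6\in E\setminus O$. Let $o$ span $O\cap E$. In the basis $(p_5,p_6,o)$ we have

$$p_1=(\lambda_1,0,\mu_1),\quad p_2=(0,\lambda_2,\mu_2),\quad p_3=(\lambda_3,0,\mu_3),\quad p_4=(0,\lambda_4,\mu_4),$$

where

$$\delta=\lambda_1\mu_3-\lambda_3\mu_1\ne0,\qquad \varepsilon=\lambda_2\mu_4-\lambda_4\mu_2\ne0 .$$

Write $x=\alpha p_4+\alpha'p_5$, $y=\beta p_5+\beta'p_6$ and $z=\gamma p_6+\gamma'p_1$. By the first line of (2), the determinants of $(p_1,p_2,x)$, $(p_2,p_3,y)$ and $(p_3,p_4,z)$ vanish. Expanding them gives

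$$\alpha\lambda_1\varepsilon-\alpha'\lambda_2\mu_1=0,\qquad
\beta\lambda_2\mu_3+\beta'\lambda_3\mu_2=0,\qquad
\gamma\lambda_3\mu_4+\gamma'\lambda_4\delta=0. \tag{3}$$

Define

$$\begin{aligned}
\bar x&=\lambda_2\mu_1\,p_4+\lambda_1\varepsilon\,p_5=(\lambda_1\varepsilon,\ \lambda_2\lambda_4\mu_1,\ \lambda_2\mu_1\mu_4),\\
\bar y&=\lambda_3\mu_2\,p_5-\lambda_2\mu_3\,p_6=(\lambda_3\mu_2,\ -\lambda_2\mu_3,\ 0),\\
\bar z&=\lambda_4\delta\,p_6-\lambda_3\mu_4\,p_1=(-\lambda_1\lambda_3\mu_4,\ \lambda_4\delta,\ -\lambda_3\mu_1\mu_4).
\end{aligned}$$

We claim that $\bar x\in\langle x\rangle$. This is clear if $\bar x=0$. Otherwise the first equation of (3) is nontrivial, and its solutions $(\alpha,\alpha')$ are the multiples of $(\lambda_2\mu_1,\lambda_1\varepsilon)$. The nonzero vector $x$ is then a multiple of $\bar x$, which proves the claim. In the same way, $\bar y\in\langle y\rangle$ and $\bar z\in\langle z\rangle$.

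Comparing coordinates gives the identity

$$\lambda_3\bar x+\lambda_1\lambda_4\bar y+\lambda_2\bar z=0 .$$

Since $x,y,z$ are independent, we obtain $\lambda_3\bar x=\lambda_2\bar z=0$. There are four cases.

1) $\lambda_2\ne0$ and $\lambda_3\ne0$. Then $\bar x=0$. As $p_4,p_5$ are independent, $\lambda_1=\mu_1=0$, contrary to $\delta\neq0$.

2) $\lambda_2=0$ and $\lambda_3\ne0$. Then $\bar x=0$, so $\lambda_1=0$, $\delta=-\lambda_3\mu_1$ and $\bar z=\delta p_4$. Also $\mu_2\ne0$ because $\varepsilon\ne0$, so $\bar y$ is a nonzero multiple of $p_5$. Thus $x\in\langle p_4,p_5\rangle\subseteq\langle y,z\rangle$.

3) $\lambda_2\ne0$ and $\lambda_3=0$. Then $\bar z=0$, so $\lambda_4=0$, $\varepsilon=\lambda_2\mu_4$ and $\bar x=\varepsilon p_1$. Also $\mu_3\ne0$ because $\delta\ne0$, so $\bar y$ is a nonzero multiple of $p_6$. Thus $z\in\langle p_6,p_1\rangle\subseteq\langle x,y\rangle$.

4) $\lambda_2=\lambda_3=0$. Then $\lambda_1\lambda_4\ne0$ because $\delta\varepsilon\ne0$. So $\bar x$ and $\bar z$ are nonzero multiples of $p_5$ and $p_6$, respectively. Thus $y\in\langle p_5,p_6\rangle\subseteq\langle x,z\rangle$.

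Each case is a contradiction. ∎

### B. The 2-pair Networks with Cycles

*Definition 3.3:* Let $L\ge1$, and let $Q$ be a directed path with $6L+1$ links from $s_2$ to $t_2$. Its second, fourth, ..., $6L$-th links are called *marked*. In their order along $Q$, they are named

$$e_{L,1},e_{L,2},e_{L,3},\quad e_{L-1,1},e_{L-1,2},e_{L-1,3},\quad\dots,\quad e_{1,1},e_{1,2},e_{1,3}.$$

The links $e_{i,1},e_{i,2},e_{i,3}$ form *stage* $i$. Add nodes $s_1,u_0,\dots,u_L,t_1$ and links $S(1)=(s_1,u_0)$ and $T(1)=(u_L,t_1)$. For each $e_{i,j}$, add an *entry link* $(u_{i-1},tail(e_{i,j}))$ and an *exit link* $(head(e_{i,j}),u_i)$. The resulting network $\mathcal H_L$ has $12L+3$ links. Let $\mathcal H'$ be $\mathcal H_2$ with the exit link of $e_{2,2}$ deleted.

The first message thus meets the stages in the order $1,\dots,L$, and the second in the order $L,\dots,1$.

*Lemma 3.4:* The following hold in $\mathcal H_L$.

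1) For $e=e_{i,j}$, let $D(e)$ consist of $s_1,u_0,\dots,u_{i-1}$ and the nodes of $Q$ from $head(e)$ to $t_2$. Then $e$ is the only link entering $D(e)$.

2) Let $Z_i$ consist of $u_i,\dots,u_L,t_1$, the heads of the three links of stage $i$, and the nodes of $Q$ strictly before $tail(e_{i,1})$. Then the three links of stage $i$ are the only links entering $Z_i$.

*Proof:* An entry link that ends in $D(e)$ belongs to a stage $m\le i$, so it starts at $u_{m-1}\in D(e)$. An exit link that ends in $D(e)$ belongs to a stage $m<i$, so it starts after $e$ on $Q$. The only link of $Q$ entering $D(e)$ is $e$. This proves 1).

An entry link that ends in $Z_i$ belongs to a stage $m>i$, and an exit link that ends in $Z_i$ belongs to a stage $m\ge i$. In both cases the link starts in $Z_i$. The links of $Q$ entering $Z_i$ are those of stage $i$. This proves 2). ∎

*Lemma 3.5:* In both $\mathcal H_2$ and $\mathcal H'$,

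$$\mathcal A_{1,1}=\{S(1),T(1)\},\quad \mathcal A_{2,2}=Q,\quad \mathcal A_{1,2}=\{S(1),e_{1,3},T(2)\},\quad \mathcal A_{2,1}=\{S(2),e_{2,1},T(1)\}.$$

In particular, both networks satisfy (1).

*Proof:* There are two link-disjoint $u_0$-$u_2$ paths, one through $e_{1,1},e_{2,1}$ and one through $e_{1,3},e_{2,3}$. This gives $\mathcal A_{1,1}$.

A walk from $s_2$ that leaves $Q$ for the first time reaches some $u_i$. From there it can go only to $t_1$ or to a node of $Q$ already visited. Hence $Q$ is the only $s_2$-$t_2$ path.

Every $s_1$-$t_2$ path begins with $S(1)$ and ends with $e_{1,3},T(2)$. The two paths that join $Q$ by the entry links of $e_{1,1}$ and $e_{1,3}$ and then follow $Q$ share no other link. Similarly, every $s_2$-$t_1$ path begins with $S(2),e_{2,1}$ and ends with $T(1)$. The two paths that leave $Q$ by the exit links of $e_{2,1}$ and $e_{2,3}$ share no other link. ∎

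## IV. SOLVABILITY ANALYSIS

### A. Solvability of the 3-pair Network

Lemma 3.2 rules out scalar solutions over fields. On the other hand, one invertible commutator is enough for a solution.

*Lemma 4.1:* Suppose that a ring $R$ has elements $a,b$ such that $c=ab-ba$ is invertible. Then $\mathcal P$ has a linear solution over every nonzero $R$-module.

*Proof:* Use the following code, which respects the table of Definition 3.1:

$$\begin{aligned}
p_2&=c^{-1}(x-by+z), & p_1&=x+(1-ab)p_2, & p_3&=y-ap_2,\\
p_4&=z+(1-b)p_3, & p_5&=ab\,p_1+(1-ab)p_3, & p_6&=(1-b)p_2+b\,p_4 .
\end{aligned}$$

We have

$$(p_1-p_2)+(p_4-p_3)=(x-ab\,p_2)+(z-by+ba\,p_2)=0 .$$

So we may put $w=p_3-p_1=p_4-p_2$. Then

$$p_5=p_1+(1-ab)w=p_3-ab\,w,\qquad p_6=p_2+bw=p_4-(1-b)w .$$

The three messages are recovered as

$$\begin{aligned}
p_5-(1-ab)p_4&=p_1-(1-ab)p_2=x,\\
p_5+a\,p_6&=p_3+a\,p_2=y,\\
p_6-(1-b)p_1&=p_4-(1-b)p_3=z .
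\end{aligned}$$

The left-hand sides use only the inputs of $T(1)$, $T(2)$ and $T(3)$, respectively. ∎

We can now state the first main result.

*Theorem 4.2:* The acyclic 3-pair network $\mathcal P$ has the following properties.

(1) It has no scalar linear solution over any commutative ring.

(2) Over any field, it has a $d$-dimensional vector linear solution if and only if $d\ge2$.

(3) It has a scalar linear solution over a finite ring $R$ if and only if no quotient of $R$ is a field.

(4) It has a linear solution over some module of size $q\ge 2$ if and only if $p^2$ divides $q$ for every prime $p$ dividing $q$.

*Proof:* By Lemma 3.2, there is no scalar linear solution over a field. A scalar linear code over $R$ is a solution exactly when the coefficient of $X_j$ in the output of $t_i$ is 1 for $i=j$ and 0 otherwise. These conditions are preserved when a ring homomorphism is applied to all the coding coefficients. Hence there is no scalar linear solution over a ring that has a field as a quotient. Since every commutative ring has such a quotient, this proves (1), as well as the necessity in (2) and (3).

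Let $E_{ij}$ denote the matrix units. For $d=2$, take $a=E_{12}$ and $b=E_{21}$, so that $ab-ba=E_{11}-E_{22}$. For $d=3$, take $a=E_{12}+E_{23}$ and $b=E_{31}+E_{23}$, so that $ab-ba=E_{13}+E_{21}-E_{32}$. Both commutators are signed permutation matrices. Block-diagonal sums give an invertible commutator in $M_d(F)$ for every $d\ge2$ and every field $F$. Lemma 4.1 now yields (2).

Let $R$ be a finite ring with no field as a quotient, and let $J$ be its Jacobson radical. By Wedderburn's theorems, $R/J$ is a product of rings $M_{d_i}(F_i)$ over fields, and every $d_i$ is at least 2. Choose elements of $R/J$ with invertible commutator and lift them to $R$. An element that is invertible modulo $J$ is invertible, so Lemma 4.1 yields (3).

If $q=\prod_p p^{d_p}$ with all $d_p\ge2$, apply Lemma 4.1 to the module $\prod_p\mathbb F_p^{d_p}$ over the ring $\prod_p M_{d_p}(\mathbb F_p)$. Conversely, let $G$ be a module of size $q$, where $p$ divides $q$ and $p^2$ does not. The subgroup $\{g\in G:pg=0\}$ has order $p$ and is preserved by every coefficient. Restricting the messages of a linear solution to this subgroup would give a scalar linear solution over $\mathbb F_p$. This proves (4). ∎

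By Theorem 2.3, the number of pairs in Theorem 4.2 cannot be lowered. Moreover, every available family for acyclic 3-pair networks has a member with no scalar linear solution over any field, namely any member contained in $\mathcal P$.

The failure of scalar coding cannot be repaired at the terminals, for instance by precoding as in [11].

*Corollary 4.3:* Let $\mathcal P$ be used $n$ times over a finite field $F$. Suppose that in each use the internal nodes apply a scalar linear code to the symbols of that use, with coefficients that may vary with time but not with the messages. Let the sources and sinks use arbitrary deterministic block codes. If all three pairs achieve rate $\rho$ with vanishing error probability as $n\to\infty$, then $\rho\le14/15$.

*Proof:* The messages are independent and uniform, with entropy $n\rho$ to base $|F|$. In use $\tau$, let $U_j(\tau)$ be the symbol on $S(j)$, and let $Y_i(\tau)=\sum_jM_{ij}(\tau)U_j(\tau)$ be the symbol on $T(i)$. Let $n_i$ count the uses with $M_{ii}(\tau)=0$. For $i\ne j$, let $n_{ij}$ count the uses with $M_{ij}(\tau)\ne0$. By Theorem 4.2(1), no $M(\tau)$ is an invertible diagonal matrix. Hence $\sum_i n_i+\sum_{i\ne j}n_{ij}\ge n$.

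Given the other two messages, the sequence $Y_i$ is determined by $n-n_i$ symbols of $U_i$. Fano's inequality gives

$$n\rho\le n-n_i+o(n).$$

Now let $i\ne j$. Suppose that we know the third message, the sequence $Y_i$, and the $n-n_{ij}$ symbols $U_j(\tau)$ with $M_{ij}(\tau)=0$. With vanishing error probability, we can decode $X_i$, compute $U_i$, solve for the remaining symbols of $U_j$, compute $Y_j$ and decode $X_j$. Therefore

$$2n\rho\le2n-n_{ij}+o(n).$$

Adding the three inequalities of the first kind and the six of the second gives $15n\rho\le14n+o(n)$. ∎

*Remark 4.4:* Connelly and Zeger [19] studied networks that need non-commutative rings. Their Dim-$n$ networks, which include the network of [3], are solved by vector routing. In contrast, $\mathcal P$ has no fractional routing at unit rates. Every $s_i$-$t_i$ path uses at least two of the six links $e_1,\dots,e_6$, so every path carrying flow would have to use exactly two. The first pair would then fill $e_1$ and $e_5$, and the second would fill $e_2$ and $e_6$. But every $s_3$-$t_3$ path uses $e_1$ or $e_6$.

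### B. Solvability of the 2-pair Networks with Cycles

In this part, codes may be nonlinear. For a marked link $e$, let $N_e(\tau)$ be the product of the alphabet sizes of its transmissions up to and including time $\tau$. An empty product is 1.

*Lemma 4.5:* Consider a solution of size $q$ for $\mathcal H_L$, and let $e$ be a marked link.

1) The message $X_1$ and the symbols on $e$ determine $X_2$, and the final value of $N_e$ is $q$.

2) If a marked link $e'$ comes after $e$ on $Q$, then $N_{e'}(\tau)$ divides $N_e(\tau)$ for all $\tau$.

*Proof:* Apply Remark 2.2 to the set $D(e)$ of Lemma 3.4, which contains $t_2$ and whose only source is $s_1$. It shows that $X_1$ and the symbols on $e$ determine $X_2$.

Fix $X_1$ and let $X_2$ be uniform. The map from $X_2$ to the sequence of symbols on $e$ is an injection into a product set of size at most $q$. It is therefore a bijection, which proves 1). It also follows that the sequence sent on $e$ up to time $\tau$ is uniform on $N_e(\tau)$ values. The same is true of $e'$, with $N_{e'}(\tau)$ values.

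Since $tail(e')\in D(e)$, the sequence on $e'$ up to time $\tau$ is a function of the sequence on $e$ up to time $\tau$. Both are uniform, so all fibers of this function have the same size. This proves 2). ∎

The second main result follows.

*Theorem 4.6:* The network $\mathcal H_L$ has a solution of size $4^L$. In every solution, the size $q$ has at least $L$ prime factors counted with multiplicity. In particular, $q\ge2^L$.

*Proof:* We first give a solution. Let $X_1$ consist of $L$ pairs of bits, and let $X_2$ consist of bits $m_1,\dots,m_{2L}$. Send $X_1$ to $u_0$. In round $r=1,\dots,2L$, send $m_r$ along the whole of $Q$. The bit passes stage $i$ unchanged unless $1\le r-i+1\le L$.

In that case, let $(v,v')$ be pair number $r-i+1$ of $X_1$. The node $u_{i-1}$ sends $v$, $v+v'$ and $v'$ on the entry links of $e_{i,1}$, $e_{i,2}$ and $e_{i,3}$, respectively. Each of these bits is added modulo 2 to the bit arriving along $Q$. The three marked links then carry

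$$m_r+v,\qquad m_r+v',\qquad m_r .$$

Their heads copy these bits to $u_i$, which recovers $(v,v')$, while $m_r$ continues along $Q$.

This schedule is causal, because for $i>1$ the node $u_{i-1}$ received the same pair in round $r-1$. All pairs reach $u_L$ by round $2L-1$ and are then sent to $t_1$. No link carries more than $2L$ bits, so the solution has size $4^L$.

Now consider any solution of size $q$. Call a transmission *active* if its symbol is not a function of $X_2$ alone. The only source in $Z_i$ is $s_2$. By Remark 2.2 and Lemma 3.4, an active transmission from a node of $Z_i$ must be preceded by an active transmission on a link of stage $i$.

The link $T(1)$ carries an active transmission, and its tail lies in every $Z_i$. Hence every stage $i$ has a first active transmission. Let it occur at time $\tau_i$ on the marked link $f_i$. The tails of the links of stage $i+1$ lie in $Z_i$, so $\tau_i<\tau_{i+1}$.

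Put $q_i=N_{f_i}(\tau_i)$, so that $q_1\ge2$. Since $f_i$ comes after $f_{i+1}$ on $Q$, Lemma 4.5 shows that $q_i$ divides $N_{f_{i+1}}(\tau_i)$. The latter number is a proper divisor of $q_{i+1}$, because $f_{i+1}$ is used at the later time $\tau_{i+1}$. Thus each term of $1,q_1,\dots,q_L$ is a proper divisor of the next. Finally, $q_L$ divides $q$ by Lemma 4.5, so $q$ has at least $L$ prime factors. ∎

*Corollary 4.7:* When cycles are allowed, the 2-pair networks have no finite available family.

*Proof:* Given a finite available family, choose a solution for each member, and let $q^*$ be the largest of their sizes. Every solvable 2-pair network would have a solution of size at most $q^*$. This fails for $\mathcal H_L$ when $2^L>q^*$. ∎

*Theorem 4.8:* The networks $\mathcal H_2$ and $\mathcal H'$ have the same four sets $\mathcal A_{i,j}$, and both satisfy (1). The first is solvable and the second is not.

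*Proof:* By Lemma 3.5 and Theorem 4.6, it remains to show that $\mathcal H'$ is unsolvable. Suppose that it has a solution of size $q$. This is also a solution of $\mathcal H_2$, so Lemma 4.5 applies. Put $e=e_{2,1}$ and $e'=e_{2,3}$.

In $\mathcal H'$, the only links entering $\{head(e),head(e'),u_2,t_1\}$ are $e$ and $e'$. Their symbols therefore determine $X_1$, and by Lemma 4.5 they then determine $X_2$. There are $q^2$ message pairs and at most $q^2$ combinations of symbols on the two links. Hence every combination occurs.

Let $\tau$ be the time of the first transmission on $e'$. Since $N_{e'}(\tau-1)=1$, Lemma 4.5 shows that no link of stage 1 is used before time $\tau$. Let $W$ consist of $u_1$, the heads of the links of stage 1, and the nodes of $Q$ from $head(e)$ to $tail(e')$. This set contains no source, and the only links entering it are $e$ and those of stage 1. By Remark 2.2, the symbol sent at time $\tau$ is a function of the earlier symbols on $e$. Its alphabet has size at least 2, so some combination of symbols on $e$ and $e'$ does not occur. This is a contradiction. ∎

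*Remark 4.9:* Each stage is a three-link variant of the grail network, which is Fig. 1(b) of [5] up to exchanging the pairs. The use of causality as an obstruction is in the spirit of [16]. Theorems 4.6 and 4.8 concern rate exactly one, and $\mathcal H'$ does support rates arbitrarily close to one. Indeed, $u_{i-1}$ can pass one bit per round to $u_i$ by adding it before $e_{i,1}$ and again before $e_{i,3}$. Then $n$ rounds deliver $n-1$ bits of $X_1$ and $n$ bits of $X_2$.

## V. CONCLUSIONS AND DISCUSSIONS

We have examined the two hypotheses under which the results of [5] were obtained. In acyclic networks with unit rates and capacities, scalar linear coding over commutative rings suffices for two pairs and fails for three. With cycles and exact unit rates, two pairs can already require an alphabet of exponential size. In that setting, neither a finite available family nor the four $\mathcal A$-sets characterize solvability.

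Several questions remain. The network $\mathcal P$ has a vector linear solution, and we do not know whether some solvable acyclic 3-pair network needs dimension greater than two, or a nonlinear code. We also have not decided whether the acyclic 3-pair networks have a finite available family. Theorem 4.2 shows that such a family cannot be found by considering only scalar linear codes over fields. Finally, it would be interesting to know whether the exact solvability of 2-pair networks with cycles can be decided in polynomial time.

## REFERENCES

[1] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, no. 4, 2000.

[2] S.-Y. R. Li, R. W. Yeung, and N. Cai, "Linear network coding," *IEEE Trans. Inf. Theory*, vol. 49, no. 2, 2003.

[3] M. Médard, M. Effros, T. Ho, and D. Karger, "On coding for non-multicast networks," *41st Allerton Conference on Communication, Control, and Computing*, 2003.

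[4] R. Dougherty, C. Freiling, and K. Zeger, "Insufficiency of linear coding in network information flow," *IEEE Trans. Inf. Theory*, vol. 51, no. 8, 2005.

[5] K. Cai, K. B. Letaief, P. Fan, and R. Feng, "On the solvability of 2-pair unicast networks — A cut-based characterization," arXiv:1007.0465, 2010.

[6] C.-C. Wang and N. B. Shroff, "Pairwise intersession network coding on directed networks," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, 2010.

[7] S. Shenvi and B. K. Dey, "A simple necessary and sufficient condition for the double unicast problem," arXiv:0909.5268, 2009.

[8] R. Dougherty, C. Freiling, and K. Zeger, "Networks, matroids, and non-Shannon information inequalities," *IEEE Trans. Inf. Theory*, vol. 53, no. 6, 2007.

[9] K. Cai and G. Han, "On the solvability of three-pair networks with common bottleneck links," *IEEE Information Theory Workshop*, 2014.

[10] S. Huang and A. Ramamoorthy, "On the multiple unicast capacity of 3-source, 3-terminal directed acyclic networks," arXiv:1302.4474, 2013.

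[11] C. Meng, A. K. Das, A. Ramakrishnan, S. A. Jafar, A. Markopoulou, and S. Vishwanath, "Precoding-based network alignment for three unicast sessions," arXiv:1305.0868, 2013.

[12] S. El Rouayheb, A. Sprintson, and C. Georghiades, "On the index coding problem and its relation to network coding and matroid theory," *IEEE Trans. Inf. Theory*, vol. 56, no. 7, 2010.

[13] R. Dougherty and K. Zeger, "Nonreversibility and equivalent constructions of multiple-unicast networks," *IEEE Trans. Inf. Theory*, vol. 52, no. 11, 2006.

[14] S. Kamath, V. Anantharam, D. Tse, and C.-C. Wang, "The two-unicast problem," arXiv:1506.01105, 2015.

[15] N. J. A. Harvey, R. Kleinberg, and A. Rasala Lehman, "On the capacity of information networks," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, 2006.

[16] N. J. A. Harvey, R. Kleinberg, C. Nair, and Y. Wu, "A 'chicken & egg' network coding problem," *IEEE International Symposium on Information Theory*, 2007.

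[17] J. Simonis and A. Ashikhmin, "Almost affine codes," *Designs, Codes and Cryptography*, vol. 14, 1998.

[18] R. A. Pendavingh and S. H. M. van Zwam, "Representing some non-representable matroids," arXiv:1106.3088, 2011.

[19] J. Connelly and K. Zeger, "Linear network coding over rings, Part II: Vector codes and non-commutative alphabets," arXiv:1608.01737, 2016.
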